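# A Sharp Convergence-Rate Threshold for Cost Privacy in Federated Temporal Difference Learning With Public States

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study federated temporal difference (TD) learning in which workers with private, bounded cost functions observe one public Markov trajectory and a master broadcasts estimates of the TD(λ) fixed point. We determine how fast these estimates can converge while protecting everything except their limit. Let $v_t\ge1/t$ be a nonincreasing, vanishing bound on the mean squared error. If $\sum_t1/(t^2v_t)$ diverges, one explicit attack recovers the team's entire cost function from *any* protocol with this accuracy. This holds for almost every transition matrix on a finite state space, given at least two features and no zero feature vector. If the series converges, a protocol with a trusted master and known mixing and stability bounds attains error $O(v_t)$. Over an infinite horizon, it is $(\epsilon,\delta)$-differentially private for every change of one worker's cost function that preserves the limit. Under additional moment conditions, for rates slower than $1/t$, we also find the exact asymptotic error of the best attack.

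**Index Terms**—Multi-agent reinforcement learning, TD learning, federated learning, differential privacy, reconstruction attacks

## 1 Introduction

Policy evaluation is a basic step of reinforcement learning (RL), and TD learning [2] is the standard method for it. In the federated model of Zeng, Lin, Yang, and Liu [1], all agents see the state of a common environment, while each agent alone sees its own cost. A trusted master combines the agents' parameters and broadcasts the result.

Two goals motivate that model: the broadcasts should converge to the TD(λ) fixed point $\theta^*$, and they should not disclose the cost functions. In [1] these goals are treated by separate algorithms. One converges and adds no noise. The other aims at differential privacy (DP) [3], runs for a fixed time, and calibrates its noise to a change in one cost sample.

A convergent protocol must disclose $\theta^*$. However, $\theta^*$ consists of $K$ numbers, whereas a cost function on $S$ states has $S^2$ entries. Can the other $S^2-K$ degrees of freedom stay private forever? We show that the answer depends only on the convergence rate. For a bound $v_t$ on the mean squared error, define the *exposure*

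$$H_T(v)=\sum_{t=1}^T\frac1{t(t+1)v_t},\qquad H(v)=\lim_{T\to\infty}H_T(v).$$

Under the assumptions of Section 3, our results are the following.

- **Fast learning discloses the cost function.** If $H(v)=\infty$, a single attack recovers the whole team cost from every protocol with error $O(v_t)$, for almost every transition matrix (Theorem 1). This covers the nonprivate rate $1/t$, and even $(\ln t)/t$.
- **Every other rate is privately attainable.** If $H(v)<\infty$, a federated TD(λ) protocol converges exactly with error $O(v_t)$ and is differentially private given its limit. The same threshold governs ordinary worker-level DP when the limit is perturbed once by additive noise. With $N$ equally weighted workers, $1/N\le\epsilon\le1$ and $\delta\le\epsilon/5$, the admissible exposure is of order $(N\epsilon)^2$, up to model-dependent constants and powers of $\ln(1/\delta)$ (Theorems 3 and 4).
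- **The speed of disclosure has an exact constant.** Suppose that $H(v)=\infty$, $tv_t\to\infty$, and the error has variance about $v_t$ in each direction and a comparable fourth moment. Averaged over a small ball of chains, the attack then has asymptotic squared error at most $(S^2-K)/H_T(v)$. Against one explicit protocol, no attack does better (Theorems 2 and 5).
- **Public states cause the threshold.** If the trajectory is hidden, the rate $1/t$ is privately attainable on such a ball (Theorem 6).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 analyzes the attack. Section 5 presents the private protocol and proves the threshold. Section 6 evaluates the sharpness of the results, and Section 7 concludes.

## 2 Related Works

The convergence of linear TD(λ) is established in [4]. Finite-time bounds appear in [5] for one agent and in [6], [7] for networks. Averaging independently run TD(λ) iterates is studied in [8]. Private policy evaluation begins with [9], which protects whole trajectories in a fixed batch. Reward functions are protected by functional noise in [10] and by perturbing the rewards in [11]. These private methods do not seek exact convergence under unending release.

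Exact convergence and a finite privacy budget are combined in [12] for distributed optimization and in [13] for online learning. In [13], neighboring inputs differ in one sample of a learner. Our protocol protects a worker's whole cost function, and our lower bound applies to all protocols, including those with a trusted master.

The requirement that an approximation reveal no more than the exact answer is the *functional privacy* of Feigenbaum *et al.* [14]. Our definition is a statistical version of it in the style of Pufferfish privacy [15]. It is closest to subspace DP [16], which protects data apart from known linear invariants. Here the invariant depends on the unknown transition matrix, so the protocol can only estimate it. This difference produces the threshold.

Reconstruction attacks originate in [17] and are extended to M-estimators with public covariates in [18]. Those attacks need distortion below the sampling error, whereas ours tolerates distortion that exceeds it by a growing factor. Correlating an error with a score is the idea behind tracing attacks [19]. Our choice of score is an instrumental variable, a device familiar from least-squares TD [20]. Excluding a null set of parameters follows the classical treatment of superefficiency [21]. Our master's update applies gradual noise reduction [22], [23] to a moving input. We know of no earlier rate threshold of the kind proved here.

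## 3 Problem Formulation

A master and $N$ workers observe a Markov chain $s_0,s_1,\dots$ on $\{1,\dots,S\}$, generated by a fixed joint policy. The initial state is fixed and the transition matrix $P$ is unknown. Worker $i$ incurs the cost $r_t^i=\rho^i(s_t,s_{t+1},u_t)$, where the seeds $u_t$ are i.i.d. and independent of the chain. We call $(\rho^1,\dots,\rho^N)$ the *profile*. For public weights $c^i>0$ summing to one, the *team cost* is

$$R(x,y)=\sum_ic^i\,\mathbb E\rho^i(x,y,u_0).$$

Fix $\gamma\in(0,1)$, $\lambda\in[0,1]$, and a feature matrix $\Phi\in\mathbb R^{S\times K}$ with rows $\phi(x)^\top$. Let $\pi$ be the stationary distribution, $D=\operatorname{diag}(\pi)$, and $\bar R(x)=\sum_yP(x,y)R(x,y)$. The TD(λ) fixed point is $\theta^*=\theta^*(P,R)=-A^{-1}b$, where

$$A=-\Phi^\top D(I-\gamma\lambda P)^{-1}(I-\gamma P)\Phi,\qquad b=\Phi^\top D(I-\gamma\lambda P)^{-1}\bar R.\tag{1}$$

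The norm $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Assumption 1.** *Every worker has $|\rho^i|\le1$.*

**Assumption 2.** *The matrix $\Phi$ has rank $K\ge2$, and $0<\|\phi(x)\|\le1$ for all $x$.*

**Assumption 3.** *The agents know $\tau,\mu>0$ such that $P$ lies in the class $\mathcal P$ of irreducible aperiodic chains with mixing time at most $\tau$ and $\theta^\top A\theta\le-\mu\|\theta\|^2$ for all $\theta$. This class has nonempty interior.*

The matrix $A$ is negative definite for every irreducible aperiodic chain [4], so each such chain satisfies Assumption 3 for suitable $\tau,\mu$.

**Definition 1.** *A protocol is any measurable rule, not depending on $P$, that computes a broadcast $\theta_t\in\mathbb R^K$ from the profile, $s_0,\dots,s_t$, $u_0,\dots,u_{t-1}$, and independent private randomness. The view is the infinite sequence of states and broadcasts.*

**Definition 2.** *Two profiles are neighbors if they differ for one worker. A protocol is $(\epsilon,\delta)$-DP if, for every $P\in\mathcal P$, all neighbors, and every event $O$,*

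$$\Pr[\text{view}\in O]\le e^\epsilon\Pr{}'[\text{view}\in O]+\delta.\tag{2}$$

*It is $(\epsilon,\delta)$-DP given the limit if (2) holds whenever the neighbors have the same $\theta^*$ under $P$. The probabilities include the randomness of the trajectory.*

A protocol that converges to $\theta^*$ separates profiles with different limits with certainty. Privacy given the limit therefore covers every pair of neighbors that exact convergence allows.

**Definition 3.** *A rate is a nonincreasing sequence $v_t\to0$ with $tv_t\ge1$.*

Faster error bounds are covered by replacing $v_t$ with $\max\{v_t,1/t\}$. Throughout, $\mathcal F_t$ is generated by $s_0,\dots,s_t$, $u_0,\dots,u_{t-1}$, and the private randomness.

## 4 Reconstructing the Team Cost

Let $\mathcal P_+$ be the set of transition matrices with positive entries. Dropping the last column identifies $P$ with a vector $p=(p_x)_x\in\mathbb R^d$, where $d=S(S-1)$. "Almost every" refers to Lebesgue measure on this set.

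Let $\Gamma$ be the positive definite block-diagonal matrix with blocks $(\operatorname{diag}(p_x)-p_xp_x^\top)/\pi(x)$. Define

$$G(P,R)=\nabla_p\theta^*(P,R)\in\mathbb R^{K\times d},\qquad\|M\|_\Gamma^2=\operatorname{tr}(M\Gamma M^\top),\qquad\|h\|_P=\|G(P,h)\|_\Gamma .$$

Both $\theta^*$ and $G$ are linear in $R$. The directions that the limit does not reveal form the space $\mathcal K_P=\{h\in\mathbb R^{S\times S}:\theta^*(P,h)=0\}$. Call $P\in\mathcal P_+$ *regular* if every column $\psi(x)$ of $\Phi^\top D(I-\gamma\lambda P)^{-1}$ is nonzero. The first lemma shows that $\theta^*$ and $G$ together determine $R$.

**Lemma 1.** *Under Assumption 2, the regular matrices form an open set of full measure. For regular $P$, the space $\mathcal K_P$ has dimension $S^2-K$, and $\|\cdot\|_P$ is a norm on it.*

**Proof.** Each $\psi(x)$ is rational in $P$. Along $P=(1-a)I+a\mathbf 1\mathbf 1^\top/S$ with $a\downarrow0$, it tends to $\phi(x)/(S(1-\gamma\lambda))\ne0$. Its zero set is therefore closed and null.

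The *shaping cost* $h_\theta(x,y)=(\phi(x)-\gamma\phi(y))^\top\theta$ satisfies $\theta^*(P,h_\theta)=\theta$ for every $P$, by (1). This gives the dimension.

Now let $h\in\mathcal K_P$ and $G(P,h)=0$. Then the vector $b$ for the cost $h$ vanishes at $P$, and so does its derivative. Put $J=(I-\gamma\lambda P)^{-1}\bar h$ and $F(x)=J(x)\phi(x)$. Since $\sum_x\pi(x)F(x)=b=0$, some $\mathbb R^K$-valued function $W$ solves $(I-P)W=F$.

In a direction $E$ with zero row sums, the derivative of $\pi$ satisfies $\dot\pi(I-P)=\pi E$. Hence

$$0=\dot b=\sum_{x,y}E(x,y)\big[\pi(x)W(y)+\psi(x)\big(h(x,y)+\gamma\lambda J(y)\big)\big].$$

As $E$ is arbitrary, the bracket does not depend on $y$. Thus $W(y)-W(y')$ is a multiple of $\psi(x)$ for every $x$. The vectors $\psi(x)$ span $\mathbb R^K$ and $K\ge2$, so $W$ is constant. Then $F=0$, and $J=0$ because no $\phi(x)$ vanishes. By regularity, $h(x,y)$ now does not depend on $y$. Therefore $h(x,y)=\bar h(x)=((I-\gamma\lambda P)J)(x)=0$. □

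Let $\nu_t(x,y)$ count the transitions from $x$ to $y$ up to time $t$, and let $\nu_t(x)=\sum_y\nu_t(x,y)$. The attack uses the add-one estimate

$$\hat p_t(x,y)=\frac{\nu_t(x,y)+1}{\nu_t(x)+S}$$

at the checkpoints $t_k=\lceil e^{\sqrt k}\rceil$, $k\ge1$. Put

$$\Delta_k=\hat p_{t_{k+1}}-\hat p_{t_k},\quad m_k=t_{k+1}-t_k,\quad\eta_k=\frac1{t_k}-\frac1{t_{k+1}},\quad w_k=\frac1{v_{t_k}},\quad\Lambda_n=\sum_{k<n}w_k\eta_k.$$

We have $w_k\le t_k$, $\eta_kt_k\sim1/(2\sqrt k)$, $\eta_k/\eta_{k+1}\to1$, and $\sum_kt_k^{-a}<\infty$ for every $a>0$. The times in $[t_k,t_{k+1})$ contribute between $w_k\eta_k$ and $w_{k+1}\eta_k$ to the exposure. Hence

$$\Lambda_n\le H_{t_n}(v)\le C(1+\Lambda_n),\qquad\text{and }H_{t_n}(v)\sim\Lambda_n\text{ if }H(v)=\infty.\tag{3}$$

> **Algorithm 1. Reconstruction Attack**
>
> **Input:** a rate $v$, a regular $P$, the limit $\theta^*$, and the view up to time $t_n$.
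>
> 1. Compute $\displaystyle\hat G_n=\frac1{\Lambda_n}\sum_{k<n}w_k(\theta^*-\theta_{t_k})\Delta_k^\top\Gamma^{-1}$.
> 2. Among all $Q$ with $\theta^*(P,Q)=\theta^*$, output the minimizer $\hat R_n$ of $\|G(P,Q)-\hat G_n\|_\Gamma$.

The attack correlates the present error with the *next* change in the empirical transition matrix. A protocol that does not know $P$ cannot predict this change, so whatever it adds to its estimate averages out. The sampling error is correlated with the change, and its coefficient is $G$.

By construction, $G(P,\hat R_n-R)$ is the $\Gamma$-orthogonal projection of $\hat G_n-G$ onto $G(P,\mathcal K_P)$. In particular,

$$\|\hat R_n-R\|_P\le\|\hat G_n-G\|_\Gamma.\tag{4}$$

### 4.1 Asymptotic Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $v$ be a rate with $H(v)=\infty$. Let $n(j)$ be the first $n$ with $\Lambda_n\ge j^2$. Fix any protocol and any profile. For almost every $P$ at which $\mathbb E\|\theta_t-\theta^*\|^2=O(v_t)$,*

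$$\hat G_{n(j)}\to G(P,R)\quad\text{and}\quad\hat R_{n(j)}\to R\qquad\text{almost surely.}$$

*At these $P$, both $G(P,R)$ and $R$ are almost surely given by functions of the view that depend only on $v,\Phi,\gamma,\lambda$.*

**Remark 1.** The attacker does not need to know the protocol, which may be biased, nonlinear, or computed under encryption. The null set is necessary: always broadcasting $\theta^*(P_0,R)$ is exact at $P_0$ and reveals nothing more. The proof of $\hat G_{n(j)}\to G$ uses only that the target is twice continuously differentiable in $P$. Thus a fast learner of any such target discloses its gradient.

The proof rests on three more lemmas.

**Lemma 2.** *Let $Y_t$ be $\mathcal F_{t+1}$-measurable vectors with $\|\mathbb E[Y_t|\mathcal F_l]\|\le ae^{-(t-l)/\tau_0}$ for all $l\le t+1$. For $q\ge2$, conditionally on $\mathcal F_{t_0}$, the sum $\sum_{t=t_0}^{t_0+n-1}Y_t$ has $L^q$ norm at most $C(\tau_0)a\sqrt{qn}$.*

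**Proof.** Summing geometric series shows that the Doob martingale of the sum has initial value and increments bounded by $C(\tau_0)a$. A Hilbert-valued martingale $M_n$ that starts at zero and has increments bounded by $c$ satisfies $\Pr[\|M_n\|\ge x]\le2e^{-x^2/(2nc^2)}$ [24, Theorem 3.5]. Integrating this tail gives the claim. □

For the rest of this section, $\mathcal U$ is a closed ball of regular matrices, and constants depend only on $\mathcal U,\Phi,\gamma,\lambda$. We write $O_*(x)$ for a random term whose $L^q$ norm is at most $C_qx$ for every $q$, uniformly over $P\in\mathcal U$. Define $Z_t\in\mathbb R^d$ and $X_k$ by

$$Z_t(x,y)=\frac{\nu_t(x,y)-\nu_t(x)P(x,y)}{\pi(x)},\qquad X_k=\frac{Z_{t_{k+1}}-Z_{t_k}}{t_{k+1}}.$$

**Lemma 3.** *For $P\in\mathcal U$, the process $Z_t$ is a martingale. Its increment over $n$ steps is $O_*(\sqrt n)$ and has conditional covariance $n\Gamma+O(1)$. Moreover, $\hat p_t-p=Z_t/t+O_*(1/t)$. Consequently,*

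$$\Delta_k=X_k-\eta_kZ_{t_k}+O_*(1/t_k),\qquad X_k=O_*(\sqrt{\eta_k}),\qquad\mathbb E[X_kX_k^\top|\mathcal F_{t_k}]=\eta_k(\Gamma+o(1)).\tag{5}$$

**Proof.** At state $x$, the increment of $Z_t$ is bounded, centered, and supported on block $x$. Its covariance is block $x$ of $\Gamma$ divided by $\pi(x)$. The chains in $\mathcal U$ mix at a uniform geometric rate, so the expected number of visits to $x$ in $n$ steps is $n\pi(x)+O(1)$. This gives the covariance.

Lemma 2 gives the moment bounds for $Z_t$, and also $\nu_t(x)=t\pi(x)+O_*(\sqrt t)$. The identity

$$\hat p_t(x,y)-P(x,y)=\frac{\pi(x)Z_t(x,y)+1-SP(x,y)}{\nu_t(x)+S}$$

yields the expansion on the event $\nu_t(x)\ge t\pi(x)/2$. The complement has probability $O(t^{-a})$ for every $a$, and both $\hat p_t-p$ and $Z_t/t$ are bounded on it. □

Let $\chi$ be a smooth function that equals one near $\mathcal U$ and has compact support in $\mathcal P_+$. Put

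$$f(p')=\chi(p')\theta^*(p',R),\qquad\xi_k=\theta_{t_k}-f(\hat p_{t_k}).$$

The vector $\xi_k$ is $\mathcal F_{t_k}$-measurable and does not involve $P$. Taylor's theorem and Lemma 3 give

$$f(\hat p_t)-\theta^*=GZ_t/t+O_*(1/t)=O_*(t^{-1/2}).\tag{6}$$

**Lemma 4.** *Uniformly over $P\in\mathcal U$,*

$$\Lambda_n(\hat G_n-G)\Gamma=E_n-\sum_{k<n}w_k\xi_k\Delta_k^\top,\qquad\mathbb E\|E_n\|^2\le C(1+\Lambda_n).\tag{7}$$

*If $H(v)=\infty$ and $tv_t\to\infty$, then $\mathbb E\|E_n\|^2=o(\Lambda_n)$.*

**Proof.** The identity holds with $E_n=\sum_{k<n}w_k(\theta^*-f(\hat p_{t_k}))\Delta_k^\top-\Lambda_nG\Gamma$. By (5) and (6),

$$E_n=-G\sum_{k<n}\frac{w_k}{t_k}Z_{t_k}X_k^\top+G\sum_{k<n}\frac{w_k\eta_k}{t_k}\big(Z_{t_k}Z_{t_k}^\top-t_k\Gamma\big)+\sum_{k<n}w_kO_*(t_k^{-3/2}).$$

The last sum is $O_*(1)$. Let $a_k=\sup_{j\ge k}w_j/t_j\le1$. The first sum has orthogonal terms, so its second moment is at most $C\sum_{k<n}a_kw_k\eta_k$.

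For the second sum, set

$$V_j=Z_{t_{j+1}}Z_{t_{j+1}}^\top-\mathbb E[Z_{t_{j+1}}Z_{t_{j+1}}^\top|\mathcal F_{t_j}].$$

These are martingale differences with $\mathbb E\|V_j\|^2\le Ct_{j+1}m_j$. By Lemma 3, $Z_{t_k}Z_{t_k}^\top-t_k\Gamma=\sum_{j<k}V_j+O(k)$. The $O(k)$ terms contribute at most $C\sum_kk\eta_k<\infty$. What remains is $\sum_jB_jV_j$, where

$$B_j=\sum_{j<k<n}\frac{w_k\eta_k}{t_k}\le\frac{a_j}{t_{j+1}}.$$

Its second moment is at most

$$C\sum_ja_jB_jm_j=C\sum_{k<n}\bar a_kw_k\eta_k,\qquad\bar a_k=\frac1{t_k}\sum_{j<k}a_jm_j\le1.$$

This proves (7). If $tv_t\to\infty$, then $a_k\to0$ and $\bar a_k\to0$, which proves the last claim. □

**Proof of Theorem 1.** Countably many balls cover the regular matrices, so it suffices to treat one ball $\mathcal U$. Let $\mathcal V\subseteq\mathcal U$ be the set on which the error is $O(v_t)$.

Draw $P$ uniformly from all of $\mathcal P_+$. Given $\mathcal F_t$, its rows are independent Dirichlet vectors with parameters $\nu_t(x,y)+1$. Thus $\hat p_t=\mathbb E[p|\mathcal F_t]$ is a martingale under this mixture. One step moves it by at most $2/\nu_t^*$, where $\nu_t^*=\min_x\nu_t(x)+S$. Under the mixture, therefore,

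$$\mathbb E[\Delta_k|\mathcal F_{t_k}]=0,\qquad\mathbb E[\|\Delta_k\|^2|\mathcal F_{t_k}]\le4m_k/(\nu^*_{t_k})^2.\tag{8}$$

By the ergodic theorem, the last bound is almost surely $O(\eta_k)$.

For each fixed $P\in\mathcal V$, (6) gives $\mathbb E\|\xi_k\|^2=O(1/w_k)$. Also $\sum_kw_k\eta_k/\Lambda_{k+1}^2<\infty$. Hence

$$\sum_kw_k^2\|\xi_k\|^2\eta_k/\Lambda_{k+1}^2<\infty\qquad\text{almost surely on }\{P\in\mathcal V\}.$$

A martingale transform converges almost surely on the event that its conditional variances are summable [25, Ch. 2]. So $\sum_kw_k\xi_k\Delta_k^\top/\Lambda_{k+1}$ converges on $\{P\in\mathcal V\}$, and Kronecker's lemma gives

$$\Lambda_n^{-1}\sum_{k<n}w_k\xi_k\Delta_k^\top\to0.$$

By Fubini's theorem, this holds almost surely for almost every $P\in\mathcal V$.

By (7), $\sum_j\mathbb E\|E_{n(j)}/\Lambda_{n(j)}\|^2<\infty$, so $E_{n(j)}/\Lambda_{n(j)}\to0$ almost surely. Thus $\hat G_{n(j)}\to G$. Then (4) and Lemma 1 give $\hat R_{n(j)}\to R$.

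Finally, the attack's inputs can be read from the view. Almost surely $p=\lim\hat p_t$, and $\theta^*$ is the limit of $\theta_t$ along any fixed subsequence on which $v_t$ is summable. □

### 4.2 Finite-Time Analysis

We now give the attacker $P$ and $\theta^*$, as the comparison in Definition 2 does.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix a rate $v$, a protocol, and a profile, and let $\bar{\mathbb E}$ include an average over $P$ uniform on $\mathcal U$.*

*(1) If $\mathbb E\|\theta_t-\theta^*\|^2\le v_t$ for all $t$ and all $P\in\mathcal U$, then for every $n\ge2$,*

$$\bar{\mathbb E}\|\hat R_n-R\|_P\le C(\Lambda_n^{-1/2}+\Lambda_n^{-1}).$$

*(2) Suppose that $H(v)=\infty$, $tv_t\to\infty$, and, uniformly on $\mathcal U$,*

$$\mathbb E[(\theta_t-\theta^*)(\theta_t-\theta^*)^\top]\preceq(1+o(1))v_tI,\qquad\mathbb E\|\theta_t-\theta^*\|^4=O(v_t^2).\tag{9}$$

*Then*

$$\limsup_{n\to\infty}H_{t_n}(v)\,\bar{\mathbb E}\|\hat R_n-R\|_P^2\le S^2-K.$$

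**Remark 2.** The guaranteed reconstruction is slow. For $v_t=1/t$, part (1) bounds the error at time $T$ by $O(1/\sqrt{\ln T})$. Theorem 5 shows that the bound in part (2) cannot be improved.

Restricting the prior to $\mathcal U$ disturbs the martingale property only slightly.

**Lemma 5.** *Under $\bar{\mathbb E}$, there are $\mathcal F_{t_{k+1}}$-measurable vectors $\Delta_k^\circ$ such that*

$$\bar{\mathbb E}[\Delta_k^\circ|\mathcal F_{t_k}]=0,\qquad\bar{\mathbb E}[\|\Delta_k^\circ\|^2|\mathcal F_{t_k}]\le C\eta_k,\qquad\|\Delta_k-\Delta_k^\circ\|_{L^4}\le Ct_k^{-1/2-1/32}.$$

**Proof.** Write $t=t_k$, and let $\pi_{\min}$ be the least stationary probability over $\mathcal U$. For a large constant $k_0$, let $\mathcal E\in\mathcal F_t$ be the event that $k\ge k_0$, that $\nu_t^*\ge t\pi_{\min}/2$, and that the ball of radius $t^{-1/4}$ around $\hat p_t$ lies in $\mathcal U$. A boundary layer of width $2t^{-1/4}$ has volume $O(t^{-1/4})$. Together with Lemma 3 and its proof, this gives $\Pr[\mathcal E^c]\le Ct^{-1/4}$.

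Let $\mathbb Q$ be the conditional law given $\mathcal F_t$ under the mixture used in (8). The present conditional law is $\mathbb Q(\,\cdot\,|P\in\mathcal U)$. On $\mathcal E$ the Dirichlet variances are $O(1/t)$, so Chebyshev's inequality gives $\mathbb Q(P\notin\mathcal U)\le Ct^{-1/2}\le1/2$. By (8) and the Cauchy–Schwarz inequality, on $\mathcal E$,

$$\bar{\mathbb E}[\|\Delta_k\|^2|\mathcal F_t]\le C\eta_k,\qquad\|\bar{\mathbb E}[\Delta_k|\mathcal F_t]\|\le2\|\mathbb E_{\mathbb Q}[\Delta_k1_{P\notin\mathcal U}]\|\le Ct^{-3/4}.$$

Set $\Delta_k^\circ=1_{\mathcal E}(\Delta_k-\bar{\mathbb E}[\Delta_k|\mathcal F_t])$. The last claim follows from

$$\|\Delta_k1_{\mathcal E^c}\|_{L^4}\le\|\Delta_k\|_{L^8}\Pr[\mathcal E^c]^{1/8}\le Ct^{-1/2-1/32}.\qquad\square$$

**Proof of Theorem 2.** (1) By (6), $\|\xi_k\|_{L^2}\le Cw_k^{-1/2}$. Replacing $\Delta_k$ by $\Delta_k^\circ$ in (7) changes the sum, in $L^1$, by at most $C\sum_k\sqrt{w_k}\,t_k^{-1/2-1/32}\le C$. The new sum is a martingale with second moment at most $C\Lambda_n$. Now apply (4) and (7).

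(2) The map $G(P,\cdot)$ annihilates the shaping costs. It therefore maps any fixed complement of them bijectively onto $G(P,\mathcal K_P)$. Gram–Schmidt gives a $\Gamma$-orthonormal basis of this image that is smooth near $\mathcal U$. It suffices to show that each of the $S^2-K$ coordinates of $\hat G_n-G$ in this basis has second moment at most $(1+o(1))/\Lambda_n$.

Let $M(p)$ be a basis element, extended to a bounded Lipschitz function on $\mathbb R^d$. By Lemma 4, its coordinate multiplied by $\Lambda_n$ equals

$$-\sum_{k<n}w_k\xi_k^\top M(p)\Delta_k,$$

up to a term of $L^2$ norm $o(\sqrt{\Lambda_n})$. Since $tv_t\to\infty$, (6) shows that $\xi_k$ also satisfies both bounds in (9).

Replace $M(p)\Delta_k$ by $M(\hat p_{t_k})\Delta_k^\circ$. By Lemmas 3 and 5, the two differ by at most $Ct_k^{-1/2-1/32}$ in $L^4$. The sum thus changes by $O(1)$ in $L^2$, and its terms become orthogonal. By (5),

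$$\|M(\hat p_{t_k})\Delta_k^\circ-M(p)X_k\|_{L^4}\le C\big(t_k^{-1/2-1/32}+\eta_k\sqrt{t_k}\big)=o(\sqrt{\eta_k}).$$

Condition on $P$ and $\mathcal F_{t_k}$, and use (5), (9), and $\operatorname{tr}(M\Gamma M^\top)=1$. This gives

$$\bar{\mathbb E}(\xi_k^\top M(p)X_k)^2\le(1+o(1))\eta_k/w_k.$$

The sum therefore has second moment at most $(1+o(1))\Lambda_n$, and (3) finishes the proof. □

## 5 Private Federated TD(λ) With Exact Convergence

### 5.1 Motivation and Algorithm

Consider two profiles with the same limit. Their nonprivate iterates at time $t$ differ only by a sampling error of order $t^{-1/2}$. Releasing the iterate with Gaussian noise of precision $\omega_t$ therefore costs about $\omega_t/t$ in privacy. The master can average its releases, so accuracy $v_t$ requires only

$$\omega_t=1/v_t-1/v_{t-1},\qquad\text{where }1/v_0:=0.$$

Summation by parts shows that the total cost is the exposure:

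$$\sum_{t\le T}\frac{\omega_t}t=H_T(v)+\frac1{(T+1)v_T},\qquad\sum_{t\ge1}\frac{\omega_t}t=H(v).\tag{10}$$

Let $\ell=\ln(2/\delta)$, $q=2\ell$, $\alpha=\mu(1-\gamma\lambda)^2/4$, and $\kappa=\alpha\mu/4$. Divide time into blocks of lengths $L_j=\lceil C_0q(1+\kappa)^j\rceil$, $j\ge0$, where $C_0$ is a large constant. The eligibility trace is $z_t=\sum_{l\le t}(\gamma\lambda)^{t-l}\phi(s_l)$. Messages from the workers to the trusted master are confidential.

> **Algorithm 2. Federated TD(λ) With Gradual Release**
>
> **Initialize:** $\vartheta^i=0$ for every worker, and $\theta_0=0$.
>
> **Worker $i$, at the end of block $j$:** update $\vartheta^i$ as follows and send it to the master.
> $$\vartheta^i\leftarrow\vartheta^i+\frac\alpha{L_j}\sum_{t\in\text{block }j}z_t\big(r_t^i+(\gamma\phi(s_{t+1})-\phi(s_t))^\top\vartheta^i\big).$$
>
> **Master, at each time $t\ge1$:** form $\vartheta_t=\sum_ic^i\vartheta^i$ from the latest messages. Draw $g_t\sim\mathcal N(0,I)$, set $\beta_t=v_t\omega_t$, and broadcast
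> $$\theta_t=(1-\beta_t)\theta_{t-1}+\beta_t\vartheta_t+\sqrt{\beta_tv_t}\,g_t.\tag{11}$$

Each worker stores $O(K)$ numbers and sends $O(\ln t)$ messages by time $t$.

### 5.2 Privacy and Utility Analysis

In this subsection, constants depend only on $\gamma,\lambda,\tau,\mu$. Let $c_{\max}=\max_ic^i$.

**Theorem 3.** *Let Assumptions 1–3 hold, with $0<\epsilon\le1$ and $0<\delta\le1/2$. There is a constant $C$ such that, for every rate with*

$$H(v)\le\frac{\epsilon^2}{Cc_{\max}^2\ell^2},$$

*Algorithm 2 is $(\epsilon,\delta)$-DP given the limit and satisfies $\mathbb E\|\theta_t-\theta^*\|^2\le(K+C\ell)v_t$ for all $t$.*

*If the master instead broadcasts $\theta_t+\zeta$, with a single draw $\zeta\sim\mathcal N(0,\sigma^2I)$ and $\sigma=Cc_{\max}\sqrt\ell/\epsilon$, then the protocol is $(\epsilon,\delta)$-DP for all neighbors.*

The proof uses a moment bound on the internal iterate.

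**Lemma 6.** *If $r_t=\sum_ic^ir_t^i$ is bounded in absolute value by $a$, then $\|\vartheta_t-\theta^*\|_{L^q}\le Ca\sqrt{q/t}$.*

**Proof.** The stationary means of $z_t(\gamma\phi(s_{t+1})-\phi(s_t))^\top$ and $z_tr_t$ are $A$ and $b$. Condition on $\mathcal F_l$ and split the trace at lag $(t-l)/2$. By mixing, the shorter lags have means exponentially close to their stationary values. The longer lags have total weight $O((\gamma\lambda)^{(t-l)/2})$. So Lemma 2 applies. Conditionally on the past, the averages $\hat A_j,\hat b_j$ over block $j$ have $L^q$ errors at most $C\sqrt{q/L_j}$ and $Ca\sqrt{q/L_j}$, respectively.

All workers share $\hat A_j$. The error $e_j$ of their weighted average after $j$ blocks therefore satisfies

$$e_{j+1}=(I+\alpha A)e_j+\alpha(\hat A_j-A)(e_j+\theta^*)+\alpha(\hat b_j-b).$$

Here $\|\theta^*\|\le Ca$, and $A$ has operator norm at most $2/(1-\gamma\lambda)$. So $I+\alpha A$ has operator norm at most $\sqrt{1-\alpha\mu}\le1-2\kappa$. For large $C_0$,

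$$\|e_{j+1}\|_{L^q}\le(1-\kappa)\|e_j\|_{L^q}+Ca(1+\kappa)^{-j/2}.$$

Since $(1-\kappa)\sqrt{1+\kappa}\le1-\kappa/2$, induction gives $\|e_j\|_{L^q}\le Ca(1+\kappa)^{-j/2}$. This iterate is in use only while $t\le L_0+\dots+L_j\le Cq(1+\kappa)^j$. □

**Proof of Theorem 3.** *Utility.* Unrolling (11) gives

$$\theta_t=v_t\sum_{l\le t}\sqrt{\omega_l}\,y_l,\qquad y_l=\sqrt{\omega_l}\,\vartheta_l+g_l.$$

The error is thus the sum of an $\mathcal N(0,v_tI)$ vector and the independent term $v_t\sum_{l\le t}\omega_l(\vartheta_l-\theta^*)$. Since $lv_l\ge1$ and $\omega_l\sqrt{v_l}\le2(v_l^{-1/2}-v_{l-1}^{-1/2})$,

$$v_t\sum_{l\le t}\frac{\omega_l}{\sqrt l}=v_t\sum_{l\le t}\frac{\omega_l\sqrt{v_l}}{\sqrt{lv_l}}\le2\sqrt{v_t}.\tag{12}$$

Lemma 6 and Minkowski's inequality give the error bound.

*Privacy.* Run two neighbors with the same limit on the same trajectory and seeds. By linearity, $\vartheta_t-\vartheta_t'$ is the iterate for a cost that is bounded by $2c_{\max}$ and has fixed point zero. Put

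$$\Psi=\sum_t\omega_t\|\vartheta_t-\vartheta'_t\|^2.$$

Lemma 6 and (10) give $\|\Psi\|_{L^{q/2}}\le Cc_{\max}^2qH(v)$. By Markov's inequality and the hypothesis, $\Psi\le\epsilon^2/(16\ell)$ except with probability $e^{-q/2}=\delta/2$.

Given the trajectory and seeds, the sequences $(y_t)$ and $(y_t')$ are Gaussian with identity covariance, and their means are at squared distance $\Psi$. The log-likelihood ratio has law $\mathcal N(\Psi/2,\Psi)$. Whenever $\Psi\le\epsilon^2/(8\ell)$, it exceeds $\epsilon$ with probability at most $e^{-\epsilon^2/(8\Psi)}\le\delta/2$. The broadcasts are functions of $(y_t)$, so integrating over the trajectory and seeds proves (2).

For arbitrary neighbors, the sequence $(\theta_t+\zeta)$ is a fixed function of $(\theta^*+\zeta)/\sigma$ and the vectors $\sqrt{\omega_t}(\vartheta_t-\theta^*)+g_t$. The squared distance between the means is now

$$\frac{\|\theta^*-\theta^{*\prime}\|^2}{\sigma^2}+\sum_t\omega_t\|\vartheta_t-\vartheta'_t-(\theta^*-\theta^{*\prime})\|^2.$$

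Lemma 6 bounds the sum as before. The first term is at most $\epsilon^2/(16\ell)$ by the choice of $\sigma$, because $\|\theta^*-\theta^{*\prime}\|=O(c_{\max})$. The same Gaussian argument applies. □

### 5.3 The Threshold

Combining the attack with the protocol gives our main result.

**Theorem 4.** *Let Assumptions 1–3 hold. For every rate $v$, every $\epsilon>0$, and every $\delta\in(0,1)$, the following are equivalent.*

*(a) $H(v)<\infty$.*

*(b) Some protocol is $(\epsilon,\delta)$-DP given the limit and has $\mathbb E\|\theta_t-\theta^*\|^2=O(v_t)$ for every $P\in\mathcal P$ and every profile.*

*(c) Some $(\epsilon,\delta)$-DP protocol has $\mathbb E\|\theta_t-\theta^*-\zeta\|^2=O(v_t)$ for every $P\in\mathcal P$ and every profile, where the protocol draws the random vector $\zeta$ before the trajectory starts.*

*Suppose in addition that $c^i=1/N$, $1/N\le\epsilon\le1$, and $\delta\le\epsilon/5$. If the protocol in (b) has mean squared error at most $v_t$ for all $t$, all $P\in\mathcal P$, and all profiles, then*

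$$H(v)\le C(N\epsilon)^2,$$

*where $C$ depends only on $\mathcal P,\Phi,\gamma,\lambda$.*

**Remark 3.** The last bound matches the dependence on $N$ and $\epsilon$ in Theorem 3. Averaging over the trajectory in Definition 2 is unavoidable. If (2) held conditionally on every finite path for some pair of neighbors, it would hold for that pair under every $P$. But by Lemma 1, distinct team costs with the same limit at a regular $P$ have different limits at some nearby matrix.

**Proof.** Assume (a). We may decrease $\epsilon$ and $\delta$. Since $H(av)=H(v)/a$, Theorem 3 applies to the rate $av$ for large $a$. This gives (b) and (c).

Conversely, suppose that $H(v)=\infty$ and that (b) or (c) holds, taking $\zeta=0$ in case (b). The sequence $\theta_t-\zeta$ is itself a protocol with error $O(v_t)$. Its errors $\theta_t-(\theta^*+\zeta)$ can be read from the original view, because $\theta^*+\zeta$ is an almost sure limit along a fixed subsequence. By Theorem 1, for each profile and almost every $P\in\mathcal P$, a fixed function of the view equals $G(P,R)$ almost surely.

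Give worker 1 a deterministic cost $Q\in[-1,1]^{S\times S}$ and give the others cost zero. By Fubini's theorem, there is a regular $P\in\mathcal P$ at which recovery succeeds for almost every $Q$. Since $\dim\mathcal K_P>0$, two such costs differ by a nonzero element of $\mathcal K_P$. They define neighbors with the same limit. By Lemma 1 their values of $G$ differ, so their views are mutually singular. This contradicts $\delta<1$.

For the quantitative bound, choose a ball $\mathcal U\subseteq\mathcal P$ of regular matrices, and let $m=\lfloor1/\epsilon\rfloor\le N$. Give $m$ workers the cost $Q$ and the others cost zero, so that $R=mQ/N$. Fix $n$ with $\Lambda_n\ge1$. By Theorem 2(1), at some $P\in\mathcal U$ the attack's expected error, averaged over $Q\in[-1,1]^{S\times S}$, is at most $C/\sqrt{\Lambda_n}$.

Choose $h\in\mathcal K_P$ with largest absolute entry $1/2$. Compactness gives $\|h\|_P\ge1/C$. Averaging over $[-\frac12,\frac12]^{S\times S}$ yields a $Q$ for which the expected error is at most $C'/\sqrt{\Lambda_n}$ at both $Q$ and $Q+h$. The two team costs are at distance $m\|h\|_P/N$, and the attack uses the same $P$ and $\theta^*$ for both.

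If $\Lambda_n\ge C''(N/m)^2$ with $C''$ large, then by Markov's inequality, choosing the team cost nearer to $\hat R_n$ is correct with probability at least $0.9$ in each case. However, the two profiles are joined by $m$ neighboring steps that preserve the limit. Iterating (2) gives

$$0.9\le e^{m\epsilon}(0.1+m\delta)\le0.3e<0.9,$$

a contradiction. Hence $\Lambda_n\le C''(N/m)^2\le4C''(N\epsilon)^2$ for every $n$, and (3) gives the claim. □

## 6 Performance Evaluation

We evaluate the results analytically. Throughout, Assumptions 1 and 2 hold, and $\mathcal U$ and $f$ are as in Section 4.

*Effect of the Convergence Rate.* The table applies Theorem 4 to several rates.

| $v_t$ for large $t$ | $H_T(v)$ | Privately attainable |
|---|---|---|
| $1/t$ | $\sim\ln T$ | no |
| $(\ln t)/t$ | $\sim\ln\ln T$ | no |
| $(\ln t)(\ln\ln t)/t$ | $\sim\ln\ln\ln T$ | no |
| $(\ln t)^{1+a}/t$, $a>0$ | bounded | yes |

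*Optimality of the Master's Update.* Even when the exposure is infinite, the update (11) discloses the cost as slowly as (9) permits, including the leading constant.

**Theorem 5.** *Let $v$ be a rate with $H(v)=\infty$ and $tv_t\to\infty$. Run (11) with the plug-in input $\vartheta_t=f(\hat p_t)$. This protocol satisfies (9), uniformly over $\mathcal U$ and all profiles.*

*Let $R$ be independent of $P$, with a $C^1$ density that has finite Fisher information and is supported in $[-1,1]^{S\times S}$. Then every estimator $\hat R$ based on $P$, $\theta^*$, the whole trajectory, and $\theta_1,\dots,\theta_T$ satisfies, on average over $R$ and uniformly on $\mathcal U$,*

$$\mathbb E\|\hat R-R\|_P^2\ge(1-o(1))\frac{S^2-K}{H_T(v)}.$$

**Proof.** Since $lv_l\to\infty$, the left side of (12) is $o(\sqrt{v_t})$. By (6), the error is an $\mathcal N(0,v_tI)$ vector plus a term of $L^4$ norm $o(\sqrt{v_t})$. This proves (9).

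Fix $P$ and $h\in\mathcal K_P$ with $\|h\|_P=1$. Give the estimator $y_1,\dots,y_T$ and the line $R+\mathbb Rh$, which determines $\theta^*$. By (6) for the cost $h$ and Lemma 3, the Fisher information of the data about the position on this line is

$$\sum_{t\le T}\omega_t\,\mathbb E\|\chi(\hat p_t)\theta^*(\hat p_t,h)\|^2=\sum_{t\le T}\omega_t\big(t^{-1}+O(t^{-3/2})\big).$$

By (10), this equals $(1+o(1))H_T(v)$.

The van Trees inequality [26] bounds the Bayes risk below by the reciprocal of the sum of the data information and the prior information. The prior information, averaged over lines, is bounded. Jensen's inequality therefore gives

$$\mathbb E\langle\hat R-R,h\rangle_P^2\ge(1-o(1))/H_T(v).$$

Sum over an orthonormal basis of $\mathcal K_P$ and apply Bessel's inequality. □

*Effect of Hiding the States.* The threshold disappears when the attacker sees only the broadcasts.

**Theorem 6.** *For every $\delta>0$, there is a protocol with $\mathbb E\|\theta_t-\theta^*\|^2=O(1/t)$ on $\mathcal U$ that has the following property. For each $P\in\mathcal U$ and any two profiles with the same $\theta^*$, the laws of the broadcast sequences, without the states, are within $\delta$ in total variation.*

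**Proof.** Let $\Sigma(p')=\nabla f(p')\Gamma(p')\nabla f(p')^\top$, which is smooth and compactly supported. Choose $\sigma$ such that $\Sigma\preceq(\sigma^2-1)I$ for all $p'$ and all profiles. Then $\Xi=(\sigma^2I-\Sigma)^{1/2}$ is Lipschitz in $p'$.

Use consecutive blocks of lengths $n=4^j$, $j\ge j_0$, and broadcast zero during the first. After each block, compute $\hat p$ from that block alone and draw fresh standard Gaussian vectors $g,g'$. Until the next block ends, broadcast

$$Y_j=f(\hat p)+n^{-1/2}\big(\Xi(\hat p)g+g'\big).$$

By (6), the mean squared error is $O(1/t)$. Conditionally on the preceding blocks and broadcasts,

$$\sqrt n\,(Y_j-\theta^*)=GZ_n/\sqrt n+\Xi(p)g+g'+O_*(n^{-1/2}),$$

where $Z_n$ is computed within the block and the remainder is independent of $g'$.

For any Borel set $O$, the first three derivatives of $x\mapsto\Pr[x+g'\in O]$ are bounded independently of $O$. Dropping the remainder therefore changes the probability of $O$ by $O(n^{-1/2})$.

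Next split $Z_n$ into $\sqrt n$ increments of length $\sqrt n$. Replace them, from last to first, by independent $\mathcal N(0,\sqrt n\,\Gamma)$ vectors. By Lemma 3 and Taylor's theorem, each replacement costs $O(1/n)$ for the covariance and $O(n^{-3/4})$ for the third moment. The total is $O(n^{-1/4})$.

Since $G\Gamma G^\top+\Xi(p)^2=\sigma^2I$, the conditional law of $Y_j$ is within $C2^{-j/2}$ of $\mathcal N(\theta^*,(\sigma^2+1)4^{-j}I)$ in total variation. Summing over $j$, the whole sequence is within $C2^{-j_0/2}$ of a law that depends only on $\theta^*$. Choose $j_0$ to make this at most $\delta/2$. □

## 7 Conclusion

For federated TD(λ) with public states, under Assumptions 1–3, convergence at rate $v_t$ is compatible with everlasting privacy given the limit exactly when $\sum_t1/(t^2v_t)<\infty$. When the series diverges, every protocol with that rate discloses the whole team cost for almost every chain. When it converges, a simple noisy average at the master provides privacy. Three questions remain open: the optimal dependence on $\delta$, which costs are disclosed when the transition graph is sparse, and the case of control, where broadcasts influence the trajectory.

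## References

[1] Y. Zeng, Y. Lin, Y. Yang, and J. Liu, "Differentially private federated temporal difference learning," *IEEE Trans. Parallel Distrib. Syst.*, 2022, doi: 10.1109/TPDS.2021.3133898.

[2] R. Sutton, "Learning to predict by the methods of temporal differences," *Mach. Learn.*, vol. 3, 1988.

[3] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[4] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[5] J. Bhandari, D. Russo, and R. Singal, "A finite time analysis of temporal difference learning with linear function approximation," in *Proc. COLT*, 2018.

[6] T. Doan, S. Maguluri, and J. Romberg, "Finite-time performance of distributed temporal-difference learning with linear function approximation," *SIAM J. Math. Data Sci.*, vol. 3, 2021.

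[7] Y. Lin, V. Gupta, and J. Liu, "Finite-time error bounds for distributed linear stochastic approximation," arXiv:2111.12665.

[8] H. Tian, I. C. Paschalidis, and A. Olshevsky, "One-shot averaging for distributed TD(λ) under Markov sampling," arXiv:2403.08896.

[9] B. Balle, M. Gomrokchi, and D. Precup, "Differentially private policy evaluation," in *Proc. ICML*, 2016.

[10] B. Wang and N. Hegde, "Privacy-preserving Q-learning with functional noise in continuous spaces," in *Proc. NeurIPS*, 2019.

[11] A. Benvenuti *et al.*, "Differentially private reward functions in policy synthesis for Markov decision processes," arXiv:2309.12476.

[12] Y. Wang and A. Nedić, "Tailoring gradient methods for differentially private distributed optimization," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[13] Z. Chen and Y. Wang, "Locally differentially private distributed online learning with guaranteed optimality," arXiv:2306.14094.

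[14] J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. Strauss, and R. Wright, "Secure multiparty computation of approximations," *ACM Trans. Algorithms*, vol. 2, 2006.

[15] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, vol. 39, 2014.

[16] J. Gao, R. Gong, and F.-Y. Yu, "Subspace differential privacy," in *Proc. AAAI*, 2022.

[17] I. Dinur and K. Nissim, "Revealing information while preserving privacy," in *Proc. PODS*, 2003.

[18] S. P. Kasiviswanathan, M. Rudelson, and A. Smith, "The power of linear reconstruction attacks," in *Proc. SODA*, 2013.

[19] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. FOCS*, 2015.

[20] S. Bradtke and A. Barto, "Linear least-squares algorithms for temporal difference learning," *Mach. Learn.*, vol. 22, 1996.

[21] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

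[22] F. Koufogiannis, S. Han, and G. J. Pappas, "Gradual release of sensitive data under differential privacy," *J. Privacy Confidentiality*, vol. 7, no. 2.

[23] J. Whitehouse, A. Ramdas, Z. S. Wu, and R. Rogers, "Brownian noise reduction: Maximizing privacy subject to accuracy constraints," in *Proc. NeurIPS*, 2022.

[24] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[25] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[26] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
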